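\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tran}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof that hybrid M-estimators \\ of covariance do not break down}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler and Yi showed that suitably tuned hybrid M-estimators of multivariate scatter have breakdown point one when
the center is fixed. We prove their theorem, under its original hypotheses, from two elementary inequalities for
weighted covariance matrices. A single chain of inequalities excludes both explosion and implosion, and the same two
facts give existence and uniqueness, which the original proof takes from results based on geodesic convexity.
\end{abstract}

\section{Introduction}

One outlier is enough to ruin the sample covariance matrix. The multivariate M-estimators \cite{Maronna} limit the
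influence of each observation, but the fraction of contamination they tolerate shrinks with the dimension. Affine
equivariant estimators with high breakdown points exist \cite{Rousseeuw,Davies}, although they are costly to compute.
If affine equivariance is given up, cheap and resistant alternatives are the spatial sign covariance matrix (SSCM)
\cite{Locantore,Visuri} and its generalizations \cite{RR}, whose weights depend on Euclidean distances.

The hybrid M-estimators of Tyler and Yi \cite{TY} interpolate between an M-estimator and a generalized SSCM. The main
result of that paper, its Theorem 4.1, says that over a range of tuning constants they cannot break down. The proof
has three parts. Existence and uniqueness are quoted from Ollila and Tyler \cite{OT}, who use geodesic convexity and
coercivity of a penalized loss, with a separate argument for the logarithmic loss. An upper bound comes from a
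preliminary theorem on the largest eigenvalue of a penalized M-estimator. A lower bound is then expressed through the
spatial signs of the data and the smallest eigenvalue of the contaminated estimate. The theorem reappears in
\cite[Theorem 4.2]{TYN}, where existence and uniqueness are again taken from \cite{OT}. The recent and more general
existence theory in \cite{YT} also rests on geodesic convexity.

Here all three parts are obtained from two matrix inequalities, \eqref{eq:cs} and \eqref{eq:comp} below. The main
simplification is to bound a weighted covariance matrix by the very matrix that defines its weights. This gives an
inequality which is linear in the estimator and can be solved at once.

The tools are classical. Inequality \eqref{eq:cs} is Cauchy--Schwarz. Constructing a scatter estimator by monotone
iteration goes back to \cite{Maronna}; see \cite{NGT,ABP} for recent uses. Deducing uniqueness from monotonicity and
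scaling is familiar from \cite{Yates}, and arguments of this kind are applied to scatter matrices in
\cite{CWH,CPS,RKN}. Discarding the contaminating terms to get a lower bound is a step we keep from \cite{TY}.

Section \ref{Sec:prelim} gives the definitions and proves the two inequalities. Section \ref{Sec:pen} recovers the
companion theorem of \cite{TY} on penalized M-estimators. The main theorem is proved in section \ref{Sec:hybrid},
which does not depend on section \ref{Sec:pen}. Section \ref{Sec:conclude} compares the proof with the original one.

\section{Preliminary notions} \label{Sec:prelim}

For symmetric matrices of order $q$, we write $A \le B$ if $B-A$ is positive semi-definite, and $A>0$ if $A$ is
positive definite. The data are centered at a fixed point, taken to be the origin.

\subsection{Breakdown under contamination} \label{Sec:bd}

Let $X=\{x_1,\ldots,x_n\}$ be a sample in $\R^q$, and let $Z = X \cup Y$ be obtained by adding $m$ arbitrary points,
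with repetitions allowed. A scatter statistic $V(\cdot)$ breaks down at $X$ for this $m$ if $V(Z)$ fails to exist as a
positive definite matrix for some $Y$, or if
\[ \sup_Y \|\log\{V(X)^{-1/2}V(Z)V(X)^{-1/2}\}\|_F = \infty. \]
The contamination breakdown point $\epsilon^*(X;V)$ is the least fraction $m/(n+m)$ at which this happens \cite{DH},
and is one if it happens for no $m \ge 1$. Thus $\epsilon^*(X;V)=1$ provided that, for each $m \ge 0$, the matrix
$V(Z)$ exists and lies between two positive definite matrices which do not depend on $Y$.

\subsection{Weighted covariance matrices} \label{Sec:weighted}

Let $u:(0,\infty)\to[0,\infty)$ be a continuous weight function, put $\psi(s)=su(s)$, and suppose
$\kappa=\sup_s \psi(s)$ is finite. For a data set $Z=\{z_1,\ldots,z_N\}$ and $A>0$, define
\[ M_Z(A)=\frac{1}{N}\sum_{i=1}^N u(z_i^{\tran}A^{-1}z_i)\,z_iz_i^{\tran}, \]
where a term with $z_i=0$ is read as zero. The matrix $M_Z(I_q)$ is a generalized SSCM, and is the SSCM itself when
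$u(s)=1/s$.

The first inequality is
\begin{equation} \label{eq:cs}
M_Z(A) \le \kappa A.
\end{equation}
Indeed, Cauchy--Schwarz gives $(v^{\tran}z)^2 \le (z^{\tran}A^{-1}z)(v^{\tran}Av)$ for all $v$, that is,
$zz^{\tran} \le (z^{\tran}A^{-1}z)A$. Hence each of the $N$ matrices being averaged is at most $\kappa A$.

The second holds when $u$ is non-increasing and $\psi$ is non-decreasing: for $A,B>0$ and $t \ge 1$,
\begin{equation} \label{eq:comp}
A \le tB \quad \Longrightarrow \quad M_Z(A) \le t\,M_Z(B).
\end{equation}
Indeed, let $z \ne 0$ and $s=z^{\tran}B^{-1}z$. Inversion reverses the order, so $z^{\tran}A^{-1}z \ge s/t$, and
therefore $u(z^{\tran}A^{-1}z) \le u(s/t) \le t\,u(s)$. The last step is just $\psi(s/t) \le \psi(s)$. For $t=1$,
\eqref{eq:comp} says that $M_Z$ preserves order.

\section{Breakdown of the penalized M-estimators} \label{Sec:pen}

The two penalized M-estimators considered in \cite{TY} are solutions $\Sigma>0$ of
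\begin{equation} \label{eq:pen}
\Sigma = a\,M_Z(\Sigma)+bI_q, \qquad a \ge 0, \ b>0.
\end{equation}
The trace precision penalty gives $\widehat{\Sigma}_1$, with $(a,b)=(1,\eta)$ and $\eta>0$. The Kullback--Leibler
penalty gives $\widehat{\Sigma}_2$, with $(a,b)=(1-\gamma,\gamma)$ and $0<\gamma\le 1$. The following statement
contains \cite[Theorem 3.1]{TY}, and requires no monotonicity of $u$ or $\psi$.

\begin{theorem} \label{Thrm:pen}
If $a\kappa<1$, then for every data set \eqref{eq:pen} has a solution, and every solution satisfies
\begin{equation} \label{eq:box}
bI_q \le \Sigma \le \frac{b}{1-a\kappa}\,I_q.
\end{equation}
In particular, an estimator defined as a solution of \eqref{eq:pen} has breakdown point one.
\end{theorem}

\noindent
\emph{Proof:} By \eqref{eq:cs}, the right side of \eqref{eq:pen} lies between $bI_q$ and $a\kappa\Sigma+bI_q$. For a
solution this is \eqref{eq:box}. It also shows that the right side, which is continuous in $\Sigma$, maps the compact
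convex set \eqref{eq:box} into itself. By Brouwer's theorem such a map has a fixed point.
\hfill $\square$

\section{Breakdown of the hybrid M-estimators} \label{Sec:hybrid}

A hybrid M-estimator is what remains of a penalized one when the ridge $bI_q$ and the factor $a$ are removed. It is
the solution $V \ge 0$ of
\begin{equation} \label{eq:hyb}
V = M_Z(aV+bI_q).
\end{equation}
The solutions of \eqref{eq:pen} and \eqref{eq:hyb} correspond one-to-one through $V=M_Z(\Sigma)$ and $\Sigma=aV+bI_q$.
The choice $(a,b)=(1,\eta)$ gives $\widehat{V}_1=\widehat{\Sigma}_1-\eta I_q$, and $(a,b)=(1-\gamma,\gamma)$ gives
$\widehat{V}_2=(\widehat{\Sigma}_2-\gamma I_q)/(1-\gamma)$. At $\gamma=1$, equation \eqref{eq:hyb} defines
$\widehat{V}_2=M_Z(I_q)$.

\begin{theorem}[Tyler and Yi] \label{Thrm:hyb}
Let $u>0$ be non-increasing, let $\psi$ be non-decreasing, and let $a\ge 0$, $b>0$ and $a\kappa<1$. Then
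\eqref{eq:hyb} has exactly one solution $\widehat{V}(Z) \ge 0$ for every data set $Z$, and
$\epsilon^*(X;\widehat{V})=1$ whenever $X$ spans $\R^q$. In particular, for such $X$,
\begin{itemize}
\item[i)] $\epsilon^*(X;\widehat{V}_1)=1$ if $\eta>0$ and $\kappa<1$;
\item[ii)] $\epsilon^*(X;\widehat{V}_2)=1$ if $\max\{0,(\kappa-1)/\kappa\}<\gamma\le 1$.
\end{itemize}
\end{theorem}

\noindent
\emph{Proof:} Put $c=\kappa b/(1-a\kappa)$, so that $c=\kappa(ac+b)$.

\emph{Bounds.} Let $Z=X\cup Y$ with $m$ points in $Y$. Any solution $V$ of \eqref{eq:hyb} satisfies
\begin{equation} \label{eq:chain}
\frac{n}{n+m}\,M_X(bI_q) \;\le\; M_Z(bI_q) \;\le\; V \;\le\; \kappa\,(aV+bI_q).
\end{equation}
The first step adds the terms belonging to $Y$, the second is \eqref{eq:comp} with $t=1$, and the third is
\eqref{eq:cs}. The matrix on the left does not involve $Y$, and it is positive definite since $u>0$ and $X$ spans
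$\R^q$. The last inequality rearranges to $V \le cI_q$. So there is no breakdown, once the estimator is known to be
well defined.

\emph{Existence.} For any $Z$, set $V_0=0$ and $V_{k+1}=M_Z(aV_k+bI_q)$. The sequence is non-decreasing, since
$V_0 \le V_1$ and $M_Z$ preserves order. It is bounded, since by \eqref{eq:cs} $V_k \le cI_q$ implies
$V_{k+1} \le \kappa(ac+b)I_q=cI_q$. Hence it converges, and by continuity its limit solves \eqref{eq:hyb}.

\emph{Uniqueness.} Let $V$ and $W$ be solutions, put $\Sigma=aV+bI_q>0$, and take the least $\delta\ge 0$ with
$aW+bI_q \le (1+\delta)\Sigma$. Then $W \le (1+\delta)V$ by \eqref{eq:comp}, and $V \le \kappa\Sigma$ by
\eqref{eq:cs}, so
\begin{equation} \label{eq:shrink}
aW+bI_q \;\le\; \Sigma+\delta aV \;\le\; (1+a\kappa\delta)\,\Sigma.
\end{equation}
Minimality gives $\delta \le a\kappa\delta$. Thus $\delta=0$ and $W \le V$, and by symmetry $W=V$.
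\hfill $\square$

\begin{remark}
For every data set, $bI_q \le a\widehat{V}+bI_q \le bI_q/(1-a\kappa)$, and so \eqref{eq:comp} gives
\[ M_Z(bI_q) \;\le\; \widehat{V}(Z) \;\le\; \frac{1}{1-a\kappa}\,M_Z(bI_q). \]
The hybrid estimator is therefore always within a fixed factor of a generalized SSCM. If both are computed about the
same estimated center, their breakdown points are equal.
\end{remark}

\begin{remark}
The calculation \eqref{eq:shrink} also gives a rate for the iteration above, started at any $V_0 \ge 0$. Put
$\Sigma=a\widehat{V}+bI_q$, and choose $0\le\alpha<1$ and $\beta\ge 0$ with
$(1-\alpha)\Sigma \le aV_0+bI_q \le (1+\beta)\Sigma$. By \eqref{eq:comp},
$(1-\alpha)\widehat{V} \le V_1 \le (1+\beta)\widehat{V}$. Since $a\widehat{V} \le a\kappa\Sigma$, the step can be
repeated with $\alpha$ and $\beta$ multiplied by $a\kappa$, whence
\[ -\alpha(a\kappa)^k\,\widehat{V} \;\le\; V_{k+1}-\widehat{V} \;\le\; \beta(a\kappa)^k\,\widehat{V},
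\qquad k \ge 1. \]
Convergence of this algorithm is treated in \cite{OT,YT}, and a linear rate for $u(s)\propto 1/s$ under a large
enough penalty is given in \cite{GLN}.
\end{remark}

\section{Concluding Remarks} \label{Sec:conclude}

If existence and uniqueness are granted, as they are in \cite{TY}, then the proof of Theorem \ref{Thrm:hyb} is the
single line \eqref{eq:chain}. That line takes the place of both eigenvalue calculations in \cite{TY}. The largest
eigenvalue drops out because \eqref{eq:cs} compares $M_Z(A)$ with $A$ instead of with a multiple of the identity. The
smallest eigenvalue drops out because $V \ge 0$ already bounds the weights of the good observations from below.
Neither bound passes through spatial signs, and the lower bound no longer contains the estimate being bounded.

Failure to exist is itself a form of breakdown, so a complete proof has to exclude it. The two short paragraphs after
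\eqref{eq:chain} do so and settle uniqueness, with no loss function, geodesic convexity or coercivity. They cover all
weight functions in the theorem at once, including $u(s)=\kappa/s$. They do use $a\kappa<1$, and outside this range
the theory in \cite{OT,YT} gives results which the present argument does not.

\end{document}
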